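\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\LB}{\mathcal L}
\newcommand{\T}{\mathbf T}
\newcommand{\da}{\mathsf a}
\newcommand{\db}{\mathsf b}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}

\title{A Converse to the Deformation Stability of\\ Manifold Filters and Manifold Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manifold neural network (MNN) changes little when its manifold is slightly deformed. This paper proves the converse. Let $\T$ be any bounded invertible linear map between the signal spaces of two closed Riemannian manifolds. Suppose that it commutes, up to relative error $\epsilon$, with the ReLU and with the dilations of one nonconstant filter. If $\epsilon$ is below a threshold, then the manifolds are related by a homeomorphism that distorts distances by a factor $1+O(\epsilon)$, and $\T$ is within $O(\epsilon)$ of a weighted composition with it. The threshold and the constants depend on the filter alone, and not on dimension, curvature, volume or the conditioning of $\T$. When $\T$ commutes exactly with the ReLU we find the optimal distortion bound. It follows that, for nearby manifolds, the error made in moving a network from one to the other is comparable to their Lipschitz distance. For the heat filter we obtain a stable form of the theorem that diffusion determines the manifold.
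\end{abstract}

\section{Introduction}

Convolutional architectures are commonly justified by their stability to deformations. This property has been studied for Euclidean signals \cite{mallat}, for graphs \cite{gama} and for manifolds \cite{perlmutter,wrr}. Wang, Ruiz and Ribeiro \cite{wrr} build manifold neural networks (MNNs) from heat diffusion and pointwise nonlinearities. They bound the effect of a deformation whose Jacobian is close to the identity, and they argue that the nonlinearities let MNNs be discriminative as well as stable.

An upper bound leaves two questions open. The first concerns the model of a deformation. Real shapes are torn, reglued and matched by correspondences that are not point maps. Could a well chosen filter make networks stable to some of these changes too? The second concerns discriminability. If a network behaves almost identically on two manifolds, must the manifolds be almost the same? We answer both questions with one theorem.

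\myparagraph{Transfer Operators} To compare a network on $\M$ with the same network on $\N$, we carry signals across with a linear bijection $\T:L^2(\M)\to L^2(\N)$. We assume nothing about its form. The simplest MNN is the single neuron $\Phi^t(f)=\sigma(e^{-t\LB}f)$, where $\LB$ is the Laplace-Beltrami (LB) operator and $\sigma$ is the ReLU. It is stable under $\T$ if
\begin{equation}\label{eq:neuron}
\|\T\Phi^t_\M(f)-\Phi^t_\N(\T f)\|\le\epsilon\|\T f\|\quad\text{for all }f,\ t>0 .
\end{equation}

\myparagraph{Stability Implies Deformation} We prove that there are absolute constants $\epsilon_0$ and $C$ such that \eqref{eq:neuron} with $\epsilon\le\epsilon_0$ yields a homeomorphism $\tau:\N\to\M$ with
\begin{equation}\label{eq:intro}
e^{-C\epsilon}\le\frac{\dist_\M(\tau y,\tau y')}{\dist_\N(y,y')}\le e^{C\epsilon}\quad\text{for all }y\ne y' .
\end{equation}
Up to a positive weight and a relative error $30\epsilon$, the operator $\T$ is $f\mapsto f\circ\tau$. An analogous statement holds for every nonconstant continuous filter with a limit at infinity, wavelets included (Theorem \ref{thm:main}). Hence no such filter, used at all scales, is stable to anything beyond small bi-Lipschitz deformations. Together with an upper bound, this shows that the response of MNNs to a change of manifold is linear in the size of the change, from above and from below (Theorem \ref{thm:two}).

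\myparagraph{Related Work and Significance} The stability results in \cite{mallat,gama,perlmutter,wrr}, and recent ones such as \cite{huang,robust}, start from a geometric perturbation and bound its effect. Linear maps that nearly commute with Laplacians are used for shape matching \cite{fmaps} and in transferability theory \cite{levie}.

The closest earlier work treats the case $\epsilon=0$. Following Arendt \cite{arendt}, Arendt, Biegert and ter Elst \cite{abe,ae} proved that an order isomorphism which exactly intertwines two heat semigroups comes from an isometry. See \cite{lsw} for Dirichlet forms. Exact intertwining passes to the generators and therefore preserves smoothness. Approximate intertwining does not, because differentiating at $t=0$ divides the error by $t$. Stable reconstruction from heat kernel or spectral data has been studied under a priori bounds on dimension and curvature \cite{fefferman,honda}. Our hypothesis is of a different kind, and Theorem \ref{thm:main} needs no such bounds. To our knowledge it is the first version of the theorem of \cite{abe,ae} that tolerates an error.

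The main new tool is a regularity criterion whose threshold is independent of dimension (Proposition \ref{prop:reg}). Its proof uses the good-$\lambda$ method of Burkholder and Gundy \cite{bg} and median oscillation in the manner of John and Str\"omberg \cite{stromberg}. Our treatment of the ReLU adapts the averaging argument for nearby operator algebras \cite{christensen}. Related stability questions for lattices are studied in \cite{ot}.

\myparagraph{Organization} Section \ref{sec:def} gives the definitions. Section \ref{sec:main} states the converse theorem and the four steps of its proof. Section \ref{sec:mnn} derives the two-sided estimate, and Section \ref{sec:disc} examines the hypotheses. Section \ref{sec:single} treats a single diffusion time, and Section \ref{sec:conc} closes. The appendices contain the proofs.

\section{Transferring Filters Between Manifolds}\label{sec:def}

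Throughout, $\M$ and $\N$ are smooth, compact, connected Riemannian manifolds without boundary. Their dimensions are positive and may differ. Their volume measures are $\mu$ and $\nu$, and their nonnegative LB operators are $\LB_\M$ and $\LB_\N$. Unmarked norms are $L^2$ norms or operator norms. Signals are real, and we complexify when convenient. A bounded function also denotes multiplication by that function.

\subsection{Filters and Defects}

\begin{definition}[Admissible filter]
A frequency response $\hat h$ is admissible if it is real, continuous on $[0,\infty]$, nonconstant, and $|\hat h|\le1$. It has finite gain if $\hat h(\lambda)=\int_{[0,\infty)}e^{-s\lambda}\tilde h(ds)$ for a measure of finite total variation $\|\tilde h\|$.
\end{definition}

The filters of \cite{wrr} with an integrable impulse response, or with finitely many taps, have finite gain. The filter at scale $t>0$ is $\hat h(t\LB)$. An MNN alternates banks of filters with the ReLU $\sigma(x)=\max\{x,0\}$, so that its features are
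\[
f_l^p=\sigma\Big(\sum_q\hat h_l^{pq}(\LB)f_{l-1}^q\Big).
\]
We measure the two parts of a layer separately.

\begin{definition}[Transfer operator and defects]
A transfer operator is a bounded linear bijection $\T:L^2(\M)\to L^2(\N)$. Its activation defect and its filter defect at scale $t$ are
\begin{align*}
\da(\T)&=\sup_{f\ne0}\|\T\sigma(f)-\sigma(\T f)\|\,/\,\|\T f\|,\\
\db_t(\T)&=\|\T\,\hat h(t\LB_\M)\,\T^{-1}-\hat h(t\LB_\N)\| .
\end{align*}
We write $\db_0(\T)=\limsup_{t\to0}\db_t(\T)$.
\end{definition}

\begin{remark}
For $\hat h(\lambda)=e^{-\lambda}$, condition \eqref{eq:neuron} gives $\da(\T)\le\epsilon$ on letting $t\to0$. It also gives $\db_t(\T)\le2\epsilon$, because $x=\sigma(x)-\sigma(-x)$.
\end{remark}

\subsection{Deformations}

The distortion of a homeomorphism $\tau:\N\to\M$ is
\[
\dis(\tau)=\sup_{y\neq y'}\Big|\log\frac{\dist_\M(\tau y,\tau y')}{\dist_\N(y,y')}\Big| .
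\]
A diffeomorphism whose differential is everywhere within $\epsilon$ of an isometry has distortion $O(\epsilon)$. The Lipschitz distance $d_{\rm Lip}(\M,\N)$ is the infimum of $\dis(\tau)$. It is infinite if the manifolds are not homeomorphic.

A \emph{measurable correspondence} is a Borel isomorphism $\tau$ between subsets of full measure of $\N$ and $\M$ that preserves null sets in both directions. It need not be continuous anywhere. A transfer operator is a \emph{weighted composition} if it has the form $f\mapsto w\,(f\circ\tau)$ for such a $\tau$ and some $w>0$.

\section{Stability Implies Deformation}\label{sec:main}

The sensitivity of a filter to a change of length scale by $e^x$ is
\[
\omega_h(x)=\sup_{\lambda>0}|\hat h(e^{2x}\lambda)-\hat h(\lambda)| .
\]
Let $x_h(\epsilon)=\sup\{x\ge0:\omega_h(x)\le\epsilon\}$.

\begin{theorem}[Converse to stability]\label{thm:main}
For every admissible $\hat h$ there are $\epsilon_h>0$ and $C_h<\infty$, depending only on $\hat h$, with the following property. Let $\T$ be a transfer operator between any $\M$ and $\N$ with
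\[
\max\{\da(\T),\db_0(\T)\}\le\epsilon\le\epsilon_h .
\]
Then there are a homeomorphism $\tau:\N\to\M$ and a function $w>0$ with $w,1/w\in L^\infty(\N)$ such that
\begin{gather}
\dis(\tau)\le C_h\,\epsilon,\label{eq:dis}\\
\|\T f-w\,(f\circ\tau)\|\le30\,\da(\T)\,\|\T f\|\quad\text{for all }f.\label{eq:close}
\end{gather}
If $\da(\T)=0$, then $\dis(\tau)\le x_h(\epsilon)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

The last bound is optimal for every filter. Let $\N$ be $\M$ with lengths multiplied by $e^x$, and let $\T$ be the identity. Then $\da=0$, $\db_t\le\omega_h(x)$, and the distortion is $x$. For the heat filter, $x_h(\epsilon)=(e/2+o(1))\epsilon$. Setting $\epsilon=0$ recovers the $L^2$ isometry theorem of \cite{ae}, and shows that intertwining is needed only asymptotically as $t\to0$.

\subsection{The Activation Produces a Point Map}

\begin{proposition}\label{prop:relu}
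If $\da(\T)\le1/200$, there is a weighted composition $\T_0$ with $\|\T_0\T^{-1}-I\|\le30\,\da(\T)$. Moreover, $\db_t(\T_0)\le2\db_t(\T)+80\,\da(\T)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:relu}.\end{proof}

The proof works on all standard finite measure spaces. For graphs, it says that an invertible matrix which nearly commutes with the ReLU is nearly a permutation times a positive diagonal matrix. The constant does not depend on the number of nodes.

\subsection{The Filter Makes the Point Map Regular}

The correspondence $\tau$ of $\T_0$ is so far only measurable. We next show that little heat passes between sets that $\tau$ places far apart.

\begin{proposition}\label{prop:local}
For every admissible $\hat h$ and $\eta>0$ there is $\epsilon(\hat h,\eta)>0$ with the following property. If $\T_0$ is a weighted composition with $\db_0(\T_0)\le\epsilon(\hat h,\eta)$, then there are $R,t_0>0$ such that, for $t\le t_0$ and Borel sets $E,A\subset\N$,
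\begin{align*}
\dist_\M(\tau E,\tau A)\ge R\sqrt t&\ \Rightarrow\ \|\one_Ee^{-t\LB_\N}\one_A\|\le\eta,\\
\dist_\N(E,A)\ge R\sqrt t&\ \Rightarrow\ \|\one_{\tau E}e^{-t\LB_\M}\one_{\tau A}\|\le\eta .
\end{align*}
Here $R$ and $t_0$ may depend on the manifolds and on $\T_0$.
\end{proposition}
\begin{proof}See Appendix \ref{app:local}.\end{proof}

The leak $\eta$ does not decrease with $t$ or with the distance between the sets. One might therefore expect $\tau$ to be able to misplace a small part of the manifold at every scale. The next result rules this out.

\begin{proposition}[Regularity from a small leak]\label{prop:reg}
There is an absolute constant $\eta_0>0$ with the following property. Let $u:\N\to\mathbb R$ be bounded and Borel. Suppose that for some $R,t_0>0$,
\begin{equation}\label{eq:leak}
\|\one_{\{u\le a\}}\,e^{-t\LB_\N}\,\one_{\{u>a+R\sqrt t\}}\|\le\eta_0
\end{equation}
for all $a\in\mathbb R$ and $0<t\le t_0$. Then $u$ belongs to the Sobolev space $H^1(\N)$.
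\end{proposition}
\begin{proof}See Appendix \ref{app:reg}.\end{proof}

\subsection{Oscillating Signals Measure the Distortion}

Once $f\circ\tau$ is known to have a gradient, the length of that gradient can be read from the filter.

\begin{proposition}\label{prop:wkb}
Let $u\in H^1(\N)$ be real and let $p\in C[0,\infty]$. As $t\to0$,
\[
e^{-iu/\sqrt t}\,p(t\LB_\N)\,e^{iu/\sqrt t}\longrightarrow p(|\nabla u|^2)
\]
in the weak operator topology.
\end{proposition}
\begin{proof}See Appendix \ref{app:wkb}.\end{proof}

The constants $R$ and $t_0$ do not enter this last step. This is why the geometry of the manifolds is absent from Theorem \ref{thm:main}.

\section{Two-Sided Stability of Manifold Neural Networks}\label{sec:mnn}

We pair Theorem \ref{thm:main} with an upper bound in the same norms. It follows from standard perturbation theory for quadratic forms \cite{kato}, and we include it for completeness. For bi-Lipschitz $\tau$, let $j(\tau)=\|\log(d\tau_*\nu/d\mu)\|_\infty$. In dimension $d$ we have $j(\tau)\le d\dis(\tau)$.

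\begin{proposition}\label{prop:forward}
Let $\hat h$ have finite gain and let $\T f=f\circ\tau$, where $\dis(\tau)+j(\tau)\le1$. Then, for an absolute constant $C$,
\[
\sup_{t>0}\db_t(\T)\le C\|\tilde h\|\,(\dis(\tau)+j(\tau)).
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:forward}.\end{proof}

The smallest error with which a layer can be moved from $\M$ to $\N$ is
\[
D_h(\M,\N)=\inf_\T\max\Big\{\da(\T),\ \sup_{t>0}\db_t(\T)\Big\}.
\]

\begin{theorem}[Stability and discriminability]\label{thm:two}
Let $\hat h$ be admissible with finite gain. There are $c_h>0$ depending only on $\hat h$, and an absolute constant $C$, such that with $d=\dim\M$,
\begin{equation}\label{eq:two}
c_h\min\{d_{\rm Lip},1\}\le D_h\le C\|\tilde h\|\,d\cdot d_{\rm Lip}.
\end{equation}
If $\tau$ is a volume preserving measurable correspondence and $\T f=f\circ\tau$, then in every dimension
\[
c_h\min\{\dis\tau,1\}\le\sup_t\db_t(\T)\le C\|\tilde h\|\min\{\dis\tau,1\}.
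\]
Here $\dis\tau=\infty$ unless $\tau$ agrees almost everywhere with a homeomorphism.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem \ref{thm:main} with $c_h=\min\{\epsilon_h,1/C_h\}$. The upper bounds follow from Proposition \ref{prop:forward} when $\dis(\tau)+j(\tau)\le1$. Otherwise use the unitary weighted composition with $\tau$, for which $\da=0$ and $\db_t\le2\|\tilde h\|$.
\end{proof}

Stability of one layer therefore certifies the stability of other networks, with different filters and any depth.

\begin{corollary}
In Theorem \ref{thm:main}, suppose also that $2dC_h\epsilon\le1$. Let $\Phi$ be an MNN with $L$ layers, one input, one output and $F$ features in each hidden layer. Suppose that its responses are bounded by $1$ and have gain at most $B$. Then
\[
\|\Phi_\M(f)\circ\tau-\Phi_\N(f\circ\tau)\|\le CC_hBd\,LF^{L-1}\epsilon\,\|f\circ\tau\| .
\]
\end{corollary}
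\begin{proof}
We use the layerwise recursion of \cite{gama,wrr}. Composition with $\tau$ commutes with $\sigma$ and has condition number at most $3$. By Proposition \ref{prop:forward}, each filter has defect at most $b=2CBdC_h\epsilon$. Let $F_l$ be the width of layer $l$ and $e_l$ the largest error among its features. Then $e_0=0$ and
\[
e_l\le F_{l-1}e_{l-1}+3b\,F_0\cdots F_{l-1}\|f\circ\tau\| .
\]
Induction on $l$ gives the claim.
\end{proof}

\section{Discussions}\label{sec:disc}

\myparagraph{Role of the nonlinearity} There are isospectral closed manifolds that are not homeomorphic \cite{vigneras}. Matching their eigenbases gives a unitary $\T$ with $\db_t=0$ for every filter and every scale, so all linear filters transfer perfectly. Once the ReLU is included, \eqref{eq:two} separates any two manifolds of different topology by the fixed margin $c_h$. This is a precise form, for the discrimination of domains, of the benefit attributed to nonlinearities in \cite{wrr}. By Shikata's theorem \cite{shikata}, a Lipschitz distance that is small in terms of $d$ implies diffeomorphism. Smooth structures are thus also separated, with a margin depending on $d$.

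\myparagraph{Role of the dimension} The factor $d$ in the upper bound of \eqref{eq:two} is necessary. Let $g_0$ be a very small flat metric on the $(d-1)$-torus, and let $\theta\in\mathbb R/2\pi\mathbb Z$. Give $\N$ the metric $d\theta^2+g_0$ and $\M$ the metric $d\theta^2+e^{2x\cos2\theta}g_0$. Then $d_{\rm Lip}\le x$. For small $y=(d-1)x$, comparison of Rayleigh quotients and the test function $\cos\theta$ give
\[
1-O(y)\le\lambda_1(\M)\le1-y+O(y^2),
\]
while $\lambda_1(\N)=1$. For the heat filter, every eigenvalue of $e^{-\LB_\M}$ lies within $\db_1(\T)$ of the spectrum of $e^{-\LB_\N}$. Hence $D_h\ge cy$.

\myparagraph{Scope} The threshold produced by the proof is extremely small, and we have not tried to optimize it. The defects are worst cases over all signals. Networks can tolerate more than deformations when they act only on bandlimited signals or only at coarse scales.

\section{From All Scales to a Single Scale}\label{sec:single}

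An implemented network has a finest diffusion time $t$, and at that resolution topology cannot be recovered. For example, let $\M$ be the product of $\N$ with a short circle. Partition $\N$ into small cells, and match each cell with its product with the circle, preserving normalized volume. Then $\da=0$. By uniform continuity of the heat kernel, $\db_t\to0$ for fixed $t$ as the cells and the circle shrink. Distances above the diffusion length, however, are still determined.

\begin{theorem}[One diffusion time]\label{thm:single}
Let $\hat h(\lambda)=e^{-\lambda}$. For every $d$ and $\gamma\in(0,1)$ there are $\epsilon_1,C>0$ with the following property. Fix $t>0$. Let $\M$ and $\N$ have dimension at most $d$ and Ricci curvature at least $-1/t$. Suppose that
\[
\|\T\|\|\T^{-1}\|\le2,\qquad \max\{\da(\T),\db_t(\T)\}\le\epsilon_1 .
\]
Then there are maps $\varphi:\M\to\N$ and $\psi:\N\to\M$ such that
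\[
\dist_\N(\varphi x,\varphi x')\le(1+2\gamma)\dist_\M(x,x')+C\sqrt t,
\]
the same bound holds for $\psi$, and both $\psi\circ\varphi$ and $\varphi\circ\psi$ move points by at most $C\sqrt t$.
\end{theorem}
\begin{proof}See Appendix \ref{app:single}. The argument is in the spirit of rigidity for Roe algebras \cite{sw}.\end{proof}

\section{Conclusions}\label{sec:conc}

Small deformations are usually the hypothesis of a stability theorem. We have shown that they are also its consequence. A linear bijection under which one layer is stable at fine scales is close to a weighted composition with a map of small distortion, with constants that depend on the filter only. It remains open to find the best threshold, and to obtain a linear rate at a single scale for graphs sampled from the manifolds.

\appendices

\section{Heat Semigroup Facts}\label{app:facts}

We use the following standard facts about $P_t=e^{-t\LB}$ and its kernel $p_t$ on a closed manifold.

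(H1) \emph{Davies-Gaffney inequality} \cite{grigoryan}. For Borel sets $E$ and $A$,
\[
\|\one_EP_t\one_A\|\le e^{-\dist(E,A)^2/4t}.
\]

(H2) \emph{Gaussian limit} \cite{hsu}. Write the measure $p_t(x,y)\,dy$ in normal coordinates at $x$, divided by $\sqrt{2t}$. As $t\to0$ it converges weakly to the standard Gaussian, uniformly in $x$.

(H3) \emph{Gradient bounds} \cite{bgl}. If $\mathrm{Ric}\ge-\kappa$ with $\kappa>0$, and $e^{2\kappa t}\le2$, then
\[
t|\nabla P_tg|^2\le P_tg^2-(P_tg)^2,\quad|\nabla P_tg|^2\le2(P_t|\nabla g|)^2 .
\]

For such $t$, the first bound in (H3) gives
\begin{equation}\label{eq:grad}
|\nabla P_t\one_A|^2\le1/(4t).
\end{equation}
Let $\mathrm{Ent}(g)=\int g\log g$, and let $v\not\equiv0$ be Lipschitz. The second bound and Cauchy-Schwarz give $|\nabla P_sv^2|^2\le8\,P_sv^2\,P_s|\nabla v|^2$ for $s\le t$. Therefore
\begin{equation}\label{eq:ent}
\mathrm{Ent}(v^2)-\mathrm{Ent}(P_tv^2)=\int_0^t\!\!\int\frac{|\nabla P_sv^2|^2}{P_sv^2}\,ds\le8t\|\nabla v\|^2 .
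\end{equation}

\section{Proof of Proposition \ref{prop:relu}}\label{app:relu}

Put $\delta=2\da(\T)\le1/100$. Since $|x|=2\sigma(x)-x$,
\begin{equation}\label{eq:mod}
\big\|\T|f|-|\T f|\big\|\le\delta\|\T f\| .
\end{equation}
Let $G_\M$ and $G_\N$ be the groups of measurable $\pm1$-valued functions. They are abelian, so they have invariant means. We apply these means to bounded families of operators through their matrix coefficients.

\emph{Sign changes nearly correspond.} For $s\in G_\M$ let $V_s=\T s\T^{-1}$. Apply \eqref{eq:mod} to $f=\T^{-1}g$ and to $sf$. This gives $\||V_sg|-|g|\|\le\delta(\|V_sg\|+\|g\|)$. Hence $\|V_s\|\le(1+\delta)/(1-\delta)$ and
\begin{equation}\label{eq:V}
\big\||V_sg|-|g|\big\|\le3\delta\|g\| .
\end{equation}
In particular $\|\one_{B^c}V_s\one_B\|\le3\delta$ for every Borel $B\subset\N$. For $r=2\one_B-1$ we have
\[
V_s-rV_sr=2(\one_BV_s\one_{B^c}+\one_{B^c}V_s\one_B),
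\]
which has norm at most $6\delta$.

The mean of $rV_sr$ over $r\in G_\N$ commutes with $G_\N$, and hence with $L^\infty(\N)$. That algebra is its own commutant, so the mean is a function $v_s$, and $\|V_s-v_s\|\le6\delta$. By \eqref{eq:V}, $||v_s|-1|\le9\delta$ almost everywhere. Thus $\pi(s)=\operatorname{sign}v_s$ satisfies
\[
\|V_s-\pi(s)\|\le15\delta\le0.15 .
\]
Since $V_{ss'}=V_sV_{s'}$, we get $\|\pi(ss')-\pi(s)\pi(s')\|<2$. Distinct elements of $G_\N$ are at distance $2$, so $\pi$ is a homomorphism.

\emph{Correction.} Let $S$ be the mean of $\pi(s)V_s$ over $s\in G_\M$. Then $\|S-I\|\le15\delta$, and invariance gives $SV_s=\pi(s)S$. So $\T_0=S\T$ is invertible and $\T_0s\T_0^{-1}=\pi(s)$.

Signs span a dense subspace of $L^\infty$, and therefore $\T_0L^\infty(\M)\T_0^{-1}\subset L^\infty(\N)$. Each side is its own commutant, so the two are equal. Restricting to idempotents gives an isomorphism of the Boolean algebras of Borel sets modulo null sets. By von Neumann's point realization theorem, it is induced by a measurable correspondence $\tau$. With $w=\T_01$ we obtain $\T_0f=w\,(f\circ\tau)$, first for simple $f$ and then for all $f$.

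\emph{Sign of the weight.} Suppose that $w\le0$ on a set $B$ of positive measure, and take $f=\one_{\tau B}$. Then $f=|f|$ and $\T_0f\le0$. By \eqref{eq:mod},
\[
\|\T f\|\le\big\||\T f|-\T_0f\big\|\le16\delta\|\T f\|,
\]
which is impossible. So $w>0$. Finally,
\[
\db_t(\T_0)\le\|S^{-1}\|\big(\|S\|\db_t(\T)+2\|S-I\|\big)\le2\db_t(\T)+80\da(\T).
\]
\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

A filter may have $\hat h(0)=\hat h(\infty)$. We therefore first control the heat operator by a band-pass filter.

\begin{lemma}\label{lem:band}
For each $\zeta>0$ there is $\Lambda>1$, depending only on $\zeta$, with the following property. Let $q(\lambda)=e^{-\lambda}-e^{-\Lambda\lambda}$. On every closed manifold, for all small enough $t$ and all $E,A$,
\[
\|\one_EP_t\one_A\|\le\|\one_Eq(t\LB)\one_A\|+\zeta .
\]
\end{lemma}
\begin{proof}
Embed the manifold, of dimension $d$, isometrically in a Euclidean space. Put $\gamma=\zeta/8$ and $k(x,y)=\exp(-\gamma|x-y|^2/(dt))$. Then $k(x,y)=\E e^{i\xi\cdot(x-y)}$ for a Gaussian vector $\xi$. The map $\mathcal K(B)=\E\,e^{i\xi\cdot x}Be^{-i\xi\cdot x}$ multiplies integral kernels by $k$, and $\|\one_E\mathcal K(B)\one_A\|\le\|\one_EB\one_A\|$. Write
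\[
P_t=\mathcal K(q(t\LB))+(P_t-\mathcal KP_t)+\mathcal KP_{\Lambda t}.
\]
The last two terms have nonnegative symmetric kernels, so their norms are at most their largest row integrals. By (H2) these integrals converge uniformly, as $t\to0$, to
\begin{gather*}
1-(1+4\gamma/d)^{-d/2}\le2\gamma,\\
(1+4\gamma\Lambda/d)^{-d/2}\le(1+4\gamma\Lambda)^{-1/2},
\end{gather*}
respectively. Choose $\Lambda$ so that the last expression is at most $\zeta/4$.
\end{proof}

Take $\zeta=\eta/4$ and the corresponding $q$. The dilates $\hat h(c\,\cdot)$, $c>0$, separate all pairs of points of $[0,\infty]$ except possibly $\{0,\infty\}$. Indeed, failure at any other pair would make $\hat h$ constant or periodic in $\log\lambda$, and a periodic function with a limit is constant. Since $q(0)=q(\infty)$, the Stone-Weierstrass theorem gives a real polynomial $p$ in finitely many dilates of $\hat h$ with $\|p-q\|_\infty\le\zeta$. This polynomial depends only on $\hat h$ and $\eta$.

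Telescope each monomial of $p$. If $\epsilon(\hat h,\eta)$ is small enough, then for all small $t$,
\[
\|\T_0\,p(t\LB_\M)\T_0^{-1}-p(t\LB_\N)\|\le\zeta .
\]
Write $\T_0=WU$, where $U$ is the unitary weighted composition with $\tau$. Then $W$ is a positive function, bounded above and below. The operators $B=Up(t\LB_\M)U^{-1}$ and $B'=p(t\LB_\N)$ are self-adjoint. Taking adjoints shows that $\|W^{\pm1}BW^{\mp1}-B'\|\le\zeta$ for both signs. Hence
\begin{align}
\|\one_EB'\one_A\|&\le\|W\|\|W^{-1}\|\,\|\one_EB\one_A\|+\zeta,\label{eq:b1}\\
\|\one_EB\one_A\|&\le\|\one_EB'\one_A\|+\zeta .\label{eq:b2}
\end{align}
For \eqref{eq:b2} we applied the three lines theorem to $W^z\one_EB\one_AW^{-z}$ on the strip $|\mathrm{Re}\,z|\le1$. Note also that $\|\one_EB\one_A\|=\|\one_{\tau E}\,p(t\LB_\M)\one_{\tau A}\|$.

The function $p$ is a uniform limit of polynomials in $e^{-\lambda}$. By (H1), on either manifold, the norm of $p(t\LB)$ between sets at distance at least $R\sqrt t$ tends to zero as $R\to\infty$, uniformly in $t$ and in the sets. Choose $R$ so that it is at most $\zeta/(\|W\|\|W^{-1}\|)$. Then \eqref{eq:b1} or \eqref{eq:b2} bounds the corresponding block of $p(t\LB)$ on the other manifold by $2\zeta$. The block of $q(t\LB)$ is at most $3\zeta$. By Lemma \ref{lem:band}, the block of the heat operator is at most $4\zeta=\eta$. \hfill$\blacksquare$

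\section{Proof of Proposition \ref{prop:reg}}\label{app:reg}

Fix the absolute constants
\[
\theta=\frac1{200},\qquad K=100\,\theta^{-5},\qquad\eta_0=\frac\theta8\,e^{-(8K+1)/\theta}.
\]
Normalize $\nu$ to be a probability measure. Decrease $t_0$ so that \eqref{eq:grad} and \eqref{eq:ent} hold up to time $t_0$.

Fix $t\le t_0$, and let $(X_r)_{0\le r\le t}$ be the stationary diffusion with generator $-\LB_\N$. Put $Y=u(X_t)$, and let $Y_0$ be the lower median of $Y$ given $X_0$. Define
\begin{align*}
j^+(a,b)&=\PP(Y_0\le a,\ Y>b),\\
j^-(a,b)&=\PP(Y\le a,\ Y_0>b),\\
G(\ell)&=\E(|Y-Y_0|-\ell)_+=\int_{\mathbb R}(j^++j^-)(a,a+\ell)\,da .
\end{align*}
We will prove that
\begin{equation}\label{eq:good}
G(3\ell)\le G(\ell)/20\qquad\text{for }\ell\ge R\sqrt t .
\end{equation}

Fix such an $\ell$ and a level $a$. For $0<s\le t$ let
\[
\alpha_s=P_s\one_{\{u>a+\ell\}},\qquad\beta_s=P_s\one_{\{u\le a-\ell\}} .
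\]
The processes $A_r=\alpha_{t-r}(X_r)$ and $B_r=\beta_{t-r}(X_r)$ are the conditional probabilities of $\{Y>a+\ell\}$ and $\{Y\le a-\ell\}$ given the past. They are continuous martingales on $[0,t)$. Since $X$ is continuous, they converge to the indicators of these events as $r\to t$. By It\^o's formula, $d\langle A\rangle_r=2|\nabla\alpha_{t-r}|^2(X_r)\,dr$, and likewise for $B$. Let
\[
H_a(c)=\PP\big(\min\{A_r,B_r\}\ge c\text{ for some }r<t\big).
\]
This is the probability that the path visits a point from which a high and a low outcome are both likely.

\emph{Step 1: a first bound.} Stop when $\min\{A_r,B_r\}\ge\theta$. If $Y_0\le a$, the conditional probability of $Y>a+\ell$ is then at least $\theta$. If $Y_0>a$, the same is true of $Y\le a-\ell$. So
\[
\theta H_a(\theta)\le j^+(a,a+\ell)+j^-(a-\ell,a),
\]
and therefore
\begin{equation}\label{eq:first}
\int H_a(\theta)\,da\le G(\ell)/\theta .
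\end{equation}

\emph{Step 2: a Poincar\'e inequality.} Let $v_s=(\min\{\alpha_s,\beta_s\}-\theta)_+$. We claim that
\begin{equation}\label{eq:poin}
K\|v_s\|^2\le s\|\nabla v_s\|^2 .
\end{equation}
Suppose not. Put $v=v_s/\|v_s\|$ and $\rho=P_sv^2>0$. Consider the probability measure $\Pi=v(x)^2p_s(x,y)\,\nu(dx)\nu(dy)$ and the variable $Z=\log(v(x)^2/\rho(y))$. By \eqref{eq:ent},
\[
\E_\Pi Z=\mathrm{Ent}(v^2)-\mathrm{Ent}(\rho)\le8K .
\]
Also $\E_\Pi Z_-\le\E_\Pi e^{-Z}\le1$. Hence $\E_\Pi Z_+\le8K+1$, and the event $Z>2(8K+1)/\theta$ has probability at most $\theta/2$. Let
\begin{multline*}
D=\{u(x)\le a,\ u(y)>a+\ell\}\\ \cup\{u(x)>a,\ u(y)\le a-\ell\}.
\end{multline*}
Both $\alpha_s$ and $\beta_s$ exceed $\theta$ wherever $v>0$, so $\Pi(D)\ge\theta$. It follows that
\[
\E_\Pi[\one_De^{-Z/2}]\ge\frac\theta2\,e^{-(8K+1)/\theta}=4\eta_0 .
\]
The left side equals $\iint_Dv(x)p_s(x,y)\sqrt{\rho(y)}$. We have $\|v\|=\|\sqrt\rho\|=1$ and $\ell\ge R\sqrt s$. So \eqref{eq:leak} and its adjoint bound this integral by $2\eta_0$. This contradiction proves \eqref{eq:poin}.

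\emph{Step 3: improving the first bound.} Almost everywhere,
\[
|\nabla v_s|^2\le\one_{\{v_s>0\}}(|\nabla\alpha_s|^2+|\nabla\beta_s|^2).
\]
By stationarity, $\int_0^t\|\nabla v_s\|^2ds$ is therefore at most half the expected quadratic variation that $A$ and $B$ accumulate after the stopping time of Step 1. A variable in $[0,1]$ has conditional variance at most $1/4$. Thus
\begin{equation}\label{eq:up}
\int_0^t\|\nabla v_s\|^2ds\le H_a(\theta)/4 .
\end{equation}

Now stop instead when $\min\{A_r,B_r\}\ge3\theta$, and let $s_*$ be the time that remains. Consider $s=s_*e^{-z}$ with $0\le z\le\theta^2/2$. By \eqref{eq:grad}, each martingale accumulates quadratic variation at most $z/2\le\theta^2/4$ between the times $t-s_*$ and $t-s$. By Chebyshev's inequality, with conditional probability at least $1/2$ neither has changed by more than $\theta$. In that case $v_s(X_{t-s})\ge\theta$. Integrating over $z$ and using stationarity,
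\begin{equation}\label{eq:low}
\int_0^t\|v_s\|^2\,\frac{ds}s\ge\frac{\theta^4}4H_a(3\theta).
\end{equation}
Inequalities \eqref{eq:poin}--\eqref{eq:low} give $H_a(3\theta)\le H_a(\theta)/(K\theta^4)$. With \eqref{eq:first},
\begin{equation}\label{eq:second}
\int H_a(3\theta)\,da\le G(\ell)/100 .
\end{equation}

\emph{Step 4: proof of \eqref{eq:good}.} On $\{Y_0\le a-2\ell\}$ we have $B_0\ge1/2$, because $Y_0$ is a median. Let $r_*$ be the first time at which $B_r=1/2$, and let $\Omega=\{Y_0\le a-2\ell,\ r_*<t\}$. If $Y_0\le a-2\ell$ and $Y>a+\ell$, then $B_r\to0$, so $\Omega$ occurs. On $\Omega$, the inequality $A_{r_*}\ge3\theta$ implies $\min\{A_{r_*},B_{r_*}\}\ge3\theta$. Optional stopping gives
\begin{align*}
j^+(a-2\ell,a+\ell)&=\E[\one_\Omega A_{r_*}]\le3\theta\,\PP(\Omega)+H_a(3\theta),\\
\tfrac12\PP(\Omega)&=\E[\one_\Omega(1-B_{r_*})]\le j^+(a-2\ell,a-\ell).
\end{align*}
Therefore
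\[
j^+(a-2\ell,a+\ell)\le6\theta j^+(a-2\ell,a-\ell)+H_a(3\theta).
\]
On $\{Y_0>a+2\ell\}$ we have $A_0\ge1/2$. Stopping when $A_r=1/2$ gives in the same way
\[
j^-(a-\ell,a+2\ell)\le6\theta j^-(a+\ell,a+2\ell)+H_a(3\theta).
\]
Add these, integrate over $a$, and use \eqref{eq:second}. Since $6\theta+2/100=1/20$, we obtain \eqref{eq:good}.

\emph{Step 5: conclusion.} Let $\ell_0=R\sqrt t$. The function $G$ is finite and nonincreasing, and
\[
G(0)\le3\ell_0+G(3\ell_0)\le3\ell_0+G(0)/20 .
\]
So $G(0)\le4\ell_0$, and $G(3^k\ell_0)\le4\ell_0\,20^{-k}$ for all $k\ge0$. Hence
\[
\E(Y-Y_0)^2=2\int_0^\infty G(\ell)\,d\ell\le30R^2t .
\]
The conditional mean minimizes the mean square error, so
\[
\|u\|^2-\|P_tu\|^2=\E\operatorname{Var}(Y\mid X_0)\le30R^2t .
\]
Divide by $2t$ and let $t\to0$. The spectral theorem and Fatou's lemma give $\|\LB_\N^{1/2}u\|^2\le15R^2$, so $u\in H^1(\N)$. \hfill$\blacksquare$

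\section{Proof of Proposition \ref{prop:wkb}}\label{app:wkb}

The operators have norm at most $\|p\|_\infty$, and the statement is trivial for constant $p$. By uniform approximation it suffices to treat $p(\lambda)=e^{-k\lambda}$. Rescaling $t$ and $u$ reduces this to $k=1$. It also suffices to test against continuous functions $f$ and $g$. The matrix coefficient is
\[
I_t(u)=\iint g(x)f(y)\,e^{i(u(y)-u(x))/\sqrt t}\,p_t(x,y).
\]
For smooth $u$, (H2) gives $I_t(u)\to\int fg\,e^{-|\nabla u|^2}$. For $v\in H^1$,
\[
\iint(v(y)-v(x))^2p_t(x,y)=2\langle v,v-P_tv\rangle\le2t\|\nabla v\|^2 .
\]
By Cauchy-Schwarz, $|I_t(u)-I_t(u')|\le C_{f,g}\|\nabla(u-u')\|$ uniformly in $t$. The proposed limit is also continuous in $u\in H^1$, and smooth functions are dense in $H^1$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{The modulus $\omega_h$.} This function is even and subadditive. Put $2c=\sup|\hat h-\hat h(\infty)|>0$. Then $\liminf_{x\to\infty}\omega_h(x)\ge2c$, so $\omega_h\ge c$ on some interval $[x_1,\infty)$ with $x_1>0$. For $0<x\le x_1$, subadditivity gives $\omega_h(x)\ge c/\lceil x_1/x\rceil\ge cx/(2x_1)$. Thus
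\begin{equation}\label{eq:xh}
x_h(b)\le(2x_1/c)\,b\qquad\text{for }0\le b<c .
\end{equation}

\emph{Regularity.} Take $\T_0$ and $\tau$ from Proposition \ref{prop:relu}, which gives \eqref{eq:close}. Put $b=\db_0(\T_0)\le82\epsilon$. If $\da(\T)=0$, then $\T_0=\T$ and $b\le\epsilon$. We choose $\epsilon_h\le1/200$ so that
\[
82\epsilon_h<\min\{\epsilon(\hat h,\eta_0),\ c,\ \sup|\hat h-\hat h(0)|\}.
\]
Let $f$ be smooth on $\M$ with $|\nabla f|\le1$, and let $u=f\circ\tau$. The images under $\tau$ of $\{u\le a\}$ and $\{u>a+R\sqrt t\}$ are at distance at least $R\sqrt t$. By Propositions \ref{prop:local} and \ref{prop:reg}, $u\in H^1(\N)$. In the same way, $u\circ\tau^{-1}\in H^1(\M)$ for every smooth $u$ on $\N$.

\emph{Comparison of gradients.} Suppose that $f\in H^1(\M)$ and $u=f\circ\tau\in H^1(\N)$. For real $\xi$ we have $\T_0e^{i\xi f/\sqrt t}=e^{i\xi u/\sqrt t}\T_0$. Conjugate the operator defining $\db_t(\T_0)$ by the unitary $e^{i\xi u/\sqrt t}$, and apply Proposition \ref{prop:wkb} on both manifolds. The norm is weakly lower semicontinuous, so almost everywhere
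\[
\big|\hat h(\xi^2|\nabla f|^2\circ\tau)-\hat h(\xi^2|\nabla u|^2)\big|\le b .
\]
Outside one null set this holds for all rational $\xi$, and hence for all $\xi$. Since $b<\sup|\hat h-\hat h(0)|$, the two gradient lengths vanish together. Where they are nonzero, the logarithm $x$ of their ratio satisfies $\omega_h(x)\le b$. Therefore
\begin{equation}\label{eq:ratio}
e^{-x_h(b)}|\nabla f|\circ\tau\le|\nabla u|\le e^{x_h(b)}|\nabla f|\circ\tau\quad\text{a.e.}
\end{equation}

\emph{The homeomorphism.} Choose countably many smooth $f_n$ with $|\nabla f_n|\le1$ and $\dist_\M(x,x')=\sup_n|f_n(x)-f_n(x')|$. By \eqref{eq:ratio}, each $f_n\circ\tau$ is a Sobolev function with gradient at most $e^{x_h(b)}$. It therefore agrees almost everywhere with an $e^{x_h(b)}$-Lipschitz function. So $\tau$ is $e^{x_h(b)}$-Lipschitz on a set of full measure, and it extends to $\N$ with the same constant.

The same argument applies to $\tau^{-1}$. The two extensions are inverse to each other on dense sets, and hence everywhere. Thus $\dis(\tau)\le x_h(b)$. This proves the last assertion, and \eqref{eq:xh} gives \eqref{eq:dis}. Finally, the Jacobian of $\tau$ is bounded above and below, and $\T_0$ is bounded and invertible. So $w$ and $1/w$ are bounded. \hfill$\blacksquare$

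\section{Proof of Proposition \ref{prop:forward}}\label{app:forward}

Put $\delta=\dis(\tau)+j(\tau)$ and $\rho=d\tau_*\nu/d\mu$. The operator $\LB'=\T^{-1}\LB_\N\T$ is associated with a form $\int\mathbf A\nabla f\cdot\nabla g\,d\mu$ on $L^2(\rho\mu)$, with domain $H^1(\M)$. Its coefficients satisfy $e^{-\delta}\le\rho\le e^\delta$ and $e^{-2\delta}\le\mathbf A\le e^{2\delta}$.

For $|\arg z|\le3\pi/4$, let $v=(z+\LB_\M)^{-1}g$ and $v'=(z+\LB')^{-1}f$. Testing each equation against the other solution gives
\begin{multline*}
\int g\,\big[(z+\LB')^{-1}-(z+\LB_\M)^{-1}\big]f\\
=\int(\rho-1)(f-zv')v-\int(\mathbf A-I)\nabla v'\cdot\nabla v .
\end{multline*}
The spectral theorem gives $|z|\|v\|+|z|^{1/2}\|\nabla v\|\le C\|g\|$, and likewise for $v'$ and $f$. So the two resolvents differ by at most $C\delta/|z|$.

Integrate against $e^{tz}/2\pi i$ along the rays $\arg z=\pm3\pi/4$, $|z|\ge1/t$, joined by the arc of radius $1/t$ through the positive axis. This gives $\|e^{-t\LB'}-e^{-t\LB_\M}\|\le C\delta$ for all $t$. Integration against $\tilde h$ and the bound $\|\T\|\|\T^{-1}\|\le e$ complete the proof. \hfill$\blacksquare$

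\section{Proof of Theorem \ref{thm:single}}\label{app:single}

Rescale so that $t=1$. Constants $c,C$ depend only on $d$ and $\gamma$. Use the correspondence from Proposition \ref{prop:relu} to identify subsets of $\M$ and $\N$. Write $\langle E,A\rangle_\M=\|\one_Ee^{-\LB_\M}\one_A\|$, and similarly for $\N$. Since $\|\T_0\|\|\T_0^{-1}\|\le3$,
\begin{equation}\label{eq:blocks}
\langle E,A\rangle_\M\le3\langle E,A\rangle_\N+C\epsilon_1,
\end{equation}
and the same holds with the manifolds exchanged.

Let $V(x)$ be the volume of the unit ball at $x$. When $\mathrm{Ric}\ge-1$, the heat kernel estimates and Harnack inequality of Li and Yau \cite{liyau} give
\begin{equation}\label{eq:ly}
c\,e^{-(1+\gamma)^2\dist(x,x')^2/4}\le p_1(x,x')\sqrt{V(x)V(x')}\le C .
\end{equation}
By Bishop-Gromov comparison, the values of $V$ at points a bounded distance apart are comparable.

\emph{The maps.} For $\varrho\ge1$, take a maximal $\varrho$-separated set in $\N$. Partition $\N$ into cells contained in the $\varrho$-balls about its points. By volume comparison, the cells can be colored with $n\le Ce^{C\varrho}$ colors so that cells of one color are at least $\varrho$ apart.

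Fix $x\in\M$. Some color covers $\mu$-measure at least $V(x)/n$ of $B_\M(x,1)$. Suppose that each of its cells covers less than $V(x)/3n$. Then they can be split into two groups that cover subsets $E,A$ of the ball, each of measure at least $V(x)/3n$. By \eqref{eq:ly}, \eqref{eq:blocks} and (H1),
\[
c/n\le\langle E,A\rangle_\M\le3e^{-\varrho^2/4}+C\epsilon_1 .
\]
Fix $\varrho$ large, and then $\epsilon_1$ small, so that this fails. We obtain a point $\varphi(x)$ and a set
\[
S_x\subset B_\M(x,1)\cap B_\N(\varphi x,\varrho),\qquad\mu(S_x)\ge cV(x).
\]
Define $\psi(y)$ and $S'_y$ in the same way, with the manifolds exchanged.

\emph{Distances.} Let $r=\dist_\M(x,x')$ and $r'=\dist_\N(\varphi x,\varphi x')$. Applying \eqref{eq:blocks} to $S_x$ and $S_{x'}$ gives
\[
c\,e^{-(1+\gamma)^2(r+2)^2/4}\le3e^{-(r'-2\varrho)_+^2/4}+C\epsilon_1 .
\]
Given $R$, we can take $\epsilon_1$ so small that the last term is at most half the left side whenever $r\le R$. For such $r$ we get $r'\le(1+\gamma)r+C_1$, where $C_1$ does not depend on $R$. Take $R=C_1/\gamma$, and cut a minimizing geodesic into $\lceil r/R\rceil$ pieces. This gives $r'\le(1+2\gamma)r+C_1$ for all $x,x'$. The argument for $\psi$ is the same.

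\emph{Approximate inverses.} Let $y=\varphi(x)$. By \eqref{eq:ly}, $\langle S_x,S_x\rangle_\M\ge c$. For small $\epsilon_1$, \eqref{eq:blocks} gives $\langle S_x,S_x\rangle_\N\ge c$. Since $S_x\subset B_\N(y,\varrho)$, the upper bound in \eqref{eq:ly} forces $\nu(S_x)\ge cV(y)$. The lower bound then gives $\langle S_x,S'_y\rangle_\N\ge c$, and hence $\langle S_x,S'_y\rangle_\M\ge c$. By (H1), $\dist_\M(S_x,S'_y)\le C$. Therefore $\dist_\M(x,\psi\varphi x)\le C$. The bound for $\varphi\circ\psi$ follows by symmetry. \hfill$\blacksquare$

\end{document}
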